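# A High-Dimensional Central Limit Theorem for Martingales with Ergodic Weights, and Simultaneous Confidence Bands for Censored Functional Data

Claude

*Autonomous unpublished manuscript*

### Abstract

We prove a central limit theorem, uniform over rectangles of $\mathbb R^p$, for self-normalized sums $\sum a_i\xi_i/(\sum a_i^2)^{1/2}$. The scalar weights $a_i$ are bounded, predictable, stationary and ergodic. The $\xi_i$ are martingale differences with bounded, standardized coordinates and constant conditional covariance. The theorem holds when $(\log p)^7=o(n)$, with no mixing condition and no rate in the ergodic theorem.

Its triangular version gives the Gumbel law for the maximal deviation of the Kaplan–Meier weighted kernel estimator of a conditional density at a fixed curve. Under undersmoothing, this yields asymptotically exact simultaneous confidence bands. We assume ergodic data, a Markov-type condition on the responses, independent censoring, and regularity and bandwidth conditions. The only further requirement is a weak law of large numbers for the squared kernel weights over windows of $n/\log(1/h)$ observations, where $h$ is the response bandwidth. This law follows from the usual conditional small-ball hypothesis. The window is sharp: with windows of any larger order, the coverage can tend to zero along a subsequence.

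**Keywords:** Censored data; Conditional density; Conditional mode; Ergodic functional data; High-dimensional central limit theorem; Simultaneous confidence bands

**MSC 2010 No.:** 60F05, 60G42, 62G15, 62N01, 62M10

## 1. Introduction

In medicine, reliability and energy management, a response is often censored, explained by a curve, and recorded along a time series. A typical example is the daily peak of electricity demand, predicted from the load curve of the previous day. Each covariate then contains the preceding response, so the design cannot be treated as fixed. Mixing rates for such series are also hard to justify.

Laib and Louani (2010, 2011) replaced mixing by ergodicity, a Markov-type condition and a hypothesis on conditional small-ball probabilities. Their framework has been applied to conditional modes by Chaouch et al. (2014) and Ling et al. (2016), to censored quantiles by Chaouch and Khardani (2015), and to extreme risks by Chaouch and Bouchentouf (2026). Our starting point is Akkal et al. (2021), who use it to seek confidence bands for a censored conditional density and its mode. Their intervals for the density concern one value of the response at a time. A statement about the whole density requires the law of its maximal deviation.

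For independent data, that law goes back to Bickel and Rosenblatt (1973). Time series versions, such as Zhao and Wu (2008) and Liu and Wu (2010), assume a quantitative decay of dependence. Martingale inequalities avoid such assumptions, as in the bands of Hultberg et al. (2026) for distribution functions, but they only bound the coverage from below.

The same gap exists in the underlying probability theory. In fixed dimension, ergodicity suffices for the martingale central limit theorem (Billingsley (1961), Ibragimov (1963)). In dimension $p\gg n$, Chernozhukov et al. (2013, 2017) treated independent summands, and extensions such as Zhang and Wu (2017) need rates of dependence. The martingale results of Belloni and Oliveira (2018), Kojevnikov and Song (2022) and Cattaneo et al. (2025) are the closest to ours. They need the quadratic variation to be known in advance, exactly or up to an error that shrinks as $p$ grows. Ergodicity cannot supply this, because the ergodic theorem has no rate (Krengel (1978)).

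In the present work we show that no rate is needed when the dependence of the conditional covariance on the past is carried by one stationary scalar weight. Under the hypotheses stated below, we obtain three results.

1. The self-normalized martingale is asymptotically Gaussian on all rectangles as soon as the squared weights obey a weak law of large numbers over windows of length $n/\log p$ (Theorem 4.1).
2. At a fixed curve, the estimator of Akkal et al. (2021) satisfies the Bickel–Rosenblatt theorem under dependence assumptions of their type (Proposition 3.1 and Theorem 4.2).
3. The order of the window cannot be increased (Theorem 5.1). In particular, ergodicity and pointwise asymptotic normality do not by themselves make the band valid.

An argument in the manner of Anscombe (1952) would need the total variance to relative precision $o(1/\log p)$. We instead predict it at all dyadic scales. Stationarity makes the relative corrections small in $\ell^2$. A dimension-free inequality for the Ornstein–Uhlenbeck semigroup then shows that such corrections cannot bias the outcome, even when they are chosen adaptively. The first step is related to the square functions of Jones et al. (1998). The second combines dynamic programming with a Littlewood–Paley estimate in the style of Stein (1970). The smoothing of the maximum comes from Chernozhukov et al. (2013), and the martingale replacement argument follows Bolthausen (1982).

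Section 2 presents the model and Section 3 the hypotheses. Section 4 contains the limit theorems, their proofs and the confidence bands. Section 5 proves sharpness.

Throughout, $(Z_i,T_i)_{i\ge1}$ takes values in $E\times[0,\infty)$, where $(E,d)$ is a semi-metric space. We fix $z\in E$ and a compact interval $\mathcal S$ of length $|\mathcal S|>0$. We write $\varphi(\cdot|z)$ for the conditional density of the response and $\theta(z)$ for a maximizer of it on $\mathcal S$.

## 2. The Model

Let $C_1,C_2,\dots$ be nonnegative censoring times with distribution function $G=1-\bar G$. The data are $Z_i$, $X_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$, for $i\le n$. With $\mathcal Y(t)=\#\{i\le n:X_i\ge t\}$, the Kaplan–Meier estimator of $\bar G$ is
$$\bar G_n(t)=\prod_{i:\,X_i\le t,\ \delta_i=0}\Big(1-\frac1{\mathcal Y(X_i)}\Big).$$

Take kernels $K$ and $H'$ and bandwidths $h_K$ and $h$, and put $\Delta_i=K(d(z,Z_i)/h_K)$. The estimator studied by Akkal et al. (2021) is
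$$\widehat\varphi_n(t|z)=\frac{\sum_{i\le n}\Delta_i\,\delta_i\,\bar G_n(X_i)^{-1}H'((t-X_i)/h)}{h\sum_{i\le n}\Delta_i}.\tag{1}$$
Let $\widetilde\varphi_n$ be the same expression with $\bar G$ in place of $\bar G_n$. Its natural centering is
$$\bar\varphi_n(t|z)=\frac{\sum_{i\le n}\Delta_i\varphi_h(t|Z_i)}{\sum_{i\le n}\Delta_i},\qquad \varphi_h(t|z')=\int H'(x)\,\varphi(t-hx|z')\,dx .$$

Define
$$\widehat N=\frac{(\sum_{i\le n}\Delta_i)^2}{\sum_{i\le n}\Delta_i^2},\qquad \sigma^2(t)=\|H'\|_2^2\frac{\varphi(t|z)}{\bar G(t)},\qquad \widehat\sigma^2(t)=\|H'\|_2^2\frac{\widehat\varphi_n(t|z)}{\bar G_n(t)}.$$
The studentized maximal deviation is
$$Q_n=\sup_{t\in\mathcal S}\frac{(\widehat Nh)^{1/2}\,|\widehat\varphi_n(t|z)-\bar\varphi_n(t|z)|}{\widehat\sigma(t)},\tag{2}$$
with $Q_n=\infty$ if a denominator vanishes.

## 3. Notations and Hypotheses

Let $\mathcal F_i=\sigma((Z_j,T_j):j\le i)$ and $\mathcal G_i=\sigma(\mathcal F_i,Z_{i+1})$. Put
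$$F_z(\rho)=\mathbb P(d(z,Z_1)\le\rho),\qquad N=nF_z(h_K),\qquad L=\log(1/h).$$
Fix $\mu\in(0,1]$ and a compact interval $\mathcal S'$ that contains $\mathcal S$ in its interior. Let $t^*=\max\mathcal S'$. The letters $c,C$ denote positive constants.

**(B1)** The sequence $(Z_i,T_i)$ is stationary and ergodic. Given $\mathcal G_{i-1}$, the variable $T_i$ has density $\varphi(\cdot|Z_i)$.

**(B2)** The $C_i$ are i.i.d. and independent of $(Z_i,T_i)_{i\ge1}$. The function $G$ is continuous, and $\mu$-Hölder on $\mathcal S'$. Moreover, $\bar G(t^*)\,\mathbb P(T_1\ge t^*)>0$.

**(B3)** We have $\varphi(\cdot|z)>0$ on $\mathcal S'$. For $t,t'\in\mathcal S'$ and $z'$ near $z$,
$$|\varphi(t'|z')-\varphi(t|z)|\le C\big(d(z,z')^\mu+|t-t'|^\mu\big).$$

**(B4)** The kernel $H'$ is a Lipschitz probability density on $\mathbb R$, supported in $[-1,1]$. The kernel $K$ is nonnegative, bounded and supported in $[0,1]$, and $\mathbb E\Delta_1^2\ge cF_z(h_K)>0$.

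**(B5)** We have $h\to0$, $\;h_K^\mu L^2\to0$, $\;Nh/L^7\to\infty$ and $\log N=O(L)$.

**(B6)** For some positive integers $m=O(n/L)$,
$$\frac{1}{m\,\mathbb E\Delta_1^2}\sum_{i=1}^m\Delta_i^2\xrightarrow{\ \mathbb P\ }1.\tag{3}$$

**Remark 3.1.**

Hypothesis (B1) is the distributional form of (H4) in Akkal et al. (2021). It lets each covariate depend arbitrarily on past responses. Their concentration hypothesis (H0)(a)–(c), with $f_1(z)>0$, gives
$$\frac1{mF_z(\rho)}\sum_{i=1}^m\mathbb P\big(d(z,Z_i)\le\rho\,\big|\,\mathcal F_{i-1}\big)\xrightarrow{\ \mathbb P\ }1\quad\text{as } m\to\infty\text{ and }\rho\to0\text{ jointly}.\tag{4}$$
No rate appears in (3) or (4).

**Proposition 3.1.**

*Assume (B1), (B4), (B5) and (4), and let $K$ be continuous and nonincreasing on $[0,1]$. Then (B6) holds.*

**Proof:**

Nonnegative variables of mean one that tend to 1 in probability also tend to 1 in $L^1$. So (4) holds in $L^1$.

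Take $m=\lceil n/L\rceil$, and write $K^2(x)=\int\mathbf 1\{x\le s\}\,\pi(ds)$ with $\pi$ a finite measure on $(0,1]$. Integrating (4) over $\rho=sh_K$ gives
$$\mathbb E\Big|\sum_{i\le m}\mathbb E(\Delta_i^2|\mathcal F_{i-1})-m\,\mathbb E\Delta_1^2\Big|=o(m\,\mathbb E\Delta_1^2).$$
The martingale $\sum_{i\le m}\{\Delta_i^2-\mathbb E(\Delta_i^2|\mathcal F_{i-1})\}$ has variance $O(m\,\mathbb E\Delta_1^2)$. Since $m\,\mathbb E\Delta_1^2\ge cN/L\to\infty$, (3) follows. ■

## 4. Main Results

### 4.1. A high-dimensional martingale central limit theorem

In this subsection $L=L_n$ is any sequence tending to infinity, and all objects may depend on $n$. Let $(\mathcal A_i)$ be a filtration. For $i\le n$, let $w_i\in\mathbb R$ be $\mathcal A_{i-1}$-measurable, and let $\xi_i\in\mathbb R^p$ be $\mathcal A_i$-measurable with $\mathbb E(\xi_i|\mathcal A_{i-1})=0$. Put
$$S_i=\sum_{j\le i}w_j\xi_j,\qquad V_i=\sum_{j\le i}w_j^2 .$$
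Let $\Sigma$ be a deterministic correlation matrix, possibly singular. Write $\gamma=\mathcal N(0,\Sigma)$, and let $\mathcal R$ be the class of closed rectangles of $\mathbb R^p$. We assume the following, with deterministic $\omega$ and $r$.

**(M1)** The variables $w_1^2,\dots,w_n^2$ are consecutive terms of a stationary sequence with mean $1/n$. For some positive integers $m=O(n/L)$, we have $nV_m/m\to1$ in probability.

**(M2)** On $\{w_i\ne0\}$, $\ \max_{a,b}|\mathbb E(\xi_{ia}\xi_{ib}|\mathcal A_{i-1})-\Sigma_{ab}|\le\omega$, where $\omega L^2\to0$.

**(M3)** We have $\log p=O(L)$ and $\|w_i\xi_i\|_\infty\le r$, where $r^2L^7\to0$.

**Theorem 4.1.**

*Under (M1)–(M3),*
$$\sup_{R\in\mathcal R}\big|\mathbb P(S_n/\sqrt{V_n}\in R)-\gamma(R)\big|\to0 .$$
*Moreover, if $\widehat\gamma$ is the centered Gaussian law with covariance $\widehat\Sigma=V_n^{-1}\sum_{i\le n}w_i^2\xi_i\xi_i^\top$, then $\sup_{R\in\mathcal R}|\widehat\gamma(R)-\gamma(R)|\to0$ in probability.*

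**Proof:**

We begin with some reductions, taking $n$ large throughout. After replacing $\xi_i$ by $(\xi_i,-\xi_i)$, it suffices to treat the sets $\{g\le0\}$, where
$$g(x)=\max_a(x_a-b_a)$$
and $b=b(n)\in\mathbb R^p$ is arbitrary. Nazarov's inequality (Chernozhukov et al. (2017), Lemma A.1) gives
$$\gamma(|g|\le\iota/\sqrt L)\le C\iota\qquad\text{for all }\iota>0\text{ and all }b.\tag{5}$$

By (M2) and (M3), $w_i^2\le2r^2$. In particular $n/L\to\infty$.

The convergence in (M1) holds in $L^1$. By stationarity it persists when $m$ is replaced by a multiple of $m$, so we assume $m\asymp n/L$. Cutting the sample into blocks of length $m$ also shows that $\mathbb E|V_n-1|\to0$.

We extend the array to $i>n$ by $w_i=r/\sqrt p$ and $\xi_i=\Sigma^{1/2}e_i$, where the $e_i$ are fresh vectors of independent random signs. Then (M2) and (M3) remain true and $V_i\to\infty$. Define
$$\nu(s)=\min\{i\ge0:V_{i+1}>s\},\qquad Y(s)=S_{\nu(s)}/\sqrt s .$$
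Note that $0\le s-V_{\nu(s)}\le2r^2$, and that $\nu(2)$ is bounded for each $n$.

Let $\mathcal E=L^{-1}\mathbb Z\cap[-\frac12,\frac12]$. A *schedule* is given by deterministic numbers $J=O(\log L)$, $s_J$ and $t_1,\dots,t_J>0$, and by the recursion
$$s_{k-1}=s_k\exp\{t_k(1+\epsilon_k)\},\qquad k=J,\dots,1.$$
It must meet three requirements:

- All the $s_k$ lie in $[\frac12,2]$.
- Each $\epsilon_k$ takes values in $\mathcal E$ and is $\mathcal A_{\nu(s_k)}$-measurable.
- The sum $\sum_k\epsilon_k^2$ is bounded by a deterministic sequence tending to zero.

Since $V$ is predictable, induction shows that each $\nu(s_k)$ is a stopping time. We call $s_0$ the *end* of the schedule.

Lemma 4.1 encloses $V_n$ between the ends of two schedules. Lemmas 4.2–4.5 prove the central limit theorem at the end of any schedule.

**Lemma 4.1.**

*There are two schedules, with ends $s^-$ and $s^+$, and a sequence $\eta\to0$ such that, with probability tending to one,*
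$$s^-<V_n<s^+\quad\text{and}\quad s^+-s^-\le C\eta/L .$$

**Proof:**

Put $\ell_k=2^{k-1}m$ and $\tau_k=\ell_k/(2n)$. Let $J$ be the largest integer with $\ell_{J+1}\le n/2$. Then $J=O(\log L)$ and $1/16<\tau_J\le1/8$. Consider the backward averages
$$A_k=\frac{V_n-V_{n-\ell_k}}{2\tau_k}\quad(k\le J+1),\qquad A_k'=\frac{V_{n-\ell_k}-V_{n-2\ell_k}}{2\tau_k}\quad(k\le J).$$
The variables $A_k$ and $A_k'$ have the same law, and $A_{k+1}=(A_k+A'_k)/2$. The maximal ergodic inequality, applied to the reversed sequence of blocks of length $m$, gives
$$\mathbb P\big(\max_k|A_k-1|>0.1\big)\le10\,\mathbb E|A_1-1|\to0 .$$

The function $\psi(x)=\sqrt{1+(x-1)^2}-1$ is convex. Hence the variables
$$\Gamma_k=\tfrac12\psi(A_k)+\tfrac12\psi(A_k')-\psi(A_{k+1})$$
are nonnegative. Their expectations telescope:
$$\sum_{k\le J}\mathbb E\Gamma_k\le\mathbb E\psi(A_1)\le\mathbb E|A_1-1|\to0 .$$
When $\max_k|A_k-1|\le0.1$, strong convexity of $\psi$ on $[0,2]$ gives $\Gamma_k\ge c(A_k-A_k')^2$. Therefore
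$$\sum_{k\le J}(A_k-A_k')^2\xrightarrow{\ \mathbb P\ }0.\tag{6}$$

At time $n-\ell_k$, predict $V_n$ by linear extrapolation:
$$v_k=2V_{n-\ell_k}-V_{n-2\ell_k}=V_n+2\tau_k(A_k'-A_k).$$
For $k\le J$, let $x_k$ be $\log\max(v_k,\frac12)$ rounded down to a multiple of $\tau_k/L$. Put $x_{J+1}=0$. We have (6), $V_n\to1$ in probability, and $J/L^2\to0$. So there are positive multiples $\eta\to0$ of $1/L$ for which the event
$$\Omega_n=\Big\{\min_kA_k\ge0.9,\quad\sum_{k\le J+1}\Big(\frac{x_k-\log V_n}{\tau_k}\Big)^2<\eta^2\Big\}$$
has probability tending to one.

Take $s_J=e^{-\tau_J}$, $t_1=\tau_1$, and $t_k=\tau_k/2$ for $k\ge2$. Put
$$\epsilon_k^*=2(x_k-x_{k+1})/\tau_k\quad(k\ge2),\qquad \epsilon_1^*=(x_1-x_2)/\tau_1\pm\eta ,$$
with one sign for each schedule. Each $\epsilon_k^*$ is an $\mathcal A_{n-\ell_k}$-measurable multiple of $1/L$. On $\Omega_n$ we have $\sum_k(\epsilon_k^*)^2\le49\eta^2$.

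Recursively, set $\epsilon_k=\epsilon_k^*$ if
$$\nu(s_k)\ge n-\ell_k\quad\text{and}\quad(\epsilon^*_k)^2+\sum_{j>k}\epsilon_j^2\le49\eta^2,$$
and set $\epsilon_k=0$ otherwise. Since $\sum_kt_k=\tau_J\le1/8$, this defines a schedule.

We claim that $\epsilon_k=\epsilon_k^*$ for every $k$ on $\Omega_n$. Suppose that this holds for the indices above $k$. Then $\log s_k=x_{k+1}-\tau_k$. Since $|\log V_n|\le\eta$,
$$s_k\ge V_ne^{-(1+2\eta)\tau_k}\ge V_n-1.8\,\tau_k\ge V_{n-\ell_k}.$$
Thus $\nu(s_k)\ge n-\ell_k$, which proves the claim.

Consequently $\log s^\pm=x_1\pm\eta\tau_1$ on $\Omega_n$. On that event $|x_1-\log V_n|<\eta\tau_1$, and $\tau_1\asymp1/L$. ■

Let $\zeta\sim\gamma$, and introduce the Ornstein–Uhlenbeck semigroup
$$P_tf(x)=\mathbb Ef\big(e^{-t/2}x+\sqrt{1-e^{-t}}\,\zeta\big).$$
The next lemma bounds what a controller can gain by changing the lengths of successive steps at a quadratic cost. The bound does not depend on the dimension or on the number of steps.

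**Lemma 4.2.**

*Let $c_0=\sup_{y>0}(y^2+y^4)/\sinh y$ and $\lambda\ge c_0$. For a Borel function $f:\mathbb R^p\to[0,1]$, define $\Psi_0=f$ and*
$$\Psi_k=\max_{\epsilon\in\mathcal E}\big\{P_{t_k(1+\epsilon)}\Psi_{k-1}-\lambda\epsilon^2\big\}.$$
*Then $\gamma(\Psi_J)\le\gamma(f)+c_0/(2\lambda)$.*

**Proof:**

Since $0\in\mathcal E$, all the $\Psi_k$ take values in $[0,1]$, and $R_k=\Psi_k-P_{t_k}\Psi_{k-1}$ is nonnegative. With norms taken in $L^2(\gamma)$, put
$$D_k=\|\Psi_{k-1}\|^2-\|P_{t_k}\Psi_{k-1}\|^2 .$$

For $x$ in the support of $\gamma$, the function $q(\epsilon)=P_{t_k(1+\epsilon)}\Psi_{k-1}(x)$ is smooth on $[-\frac12,\frac12]$. Maximizing $|\epsilon|\sup|q'|-\lambda\epsilon^2$ over $\epsilon$ gives
$$R_k(x)\le\frac{\sup|q'|^2}{4\lambda}\le\frac1{2\lambda}\int_{-1/2}^{1/2}(q'^2+q''^2)\,d\epsilon .$$

Let $\Psi_{k-1}=\sum_l\Psi^{(l)}$ be the Hermite decomposition, so that $P_t\Psi^{(l)}=e^{-lt/2}\Psi^{(l)}$. Put $y_l=lt_k/2$. Integrating in $x$ gives
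$$\gamma(R_k)\le\frac1{2\lambda}\sum_l(y_l^2+y_l^4)e^{-y_l}\|\Psi^{(l)}\|^2\le\frac{c_0}{4\lambda}\sum_l(1-e^{-2y_l})\|\Psi^{(l)}\|^2=\frac{c_0D_k}{4\lambda}.$$

Since both functions lie in $[0,1]$, we also have $\|\Psi_k\|^2-\|P_{t_k}\Psi_{k-1}\|^2\le2\gamma(R_k)$. Summing over $k$,
$$\sum_kD_k\le\|\Psi_0\|^2-\|\Psi_J\|^2+2\sum_k\gamma(R_k)\le1+\tfrac12\sum_kD_k .$$
So $\sum_kD_k\le2$. Since $\gamma$ is invariant under $P_t$,
$$\gamma(\Psi_J)-\gamma(f)=\sum_k\gamma(R_k)\le c_0/(2\lambda).\qquad■$$

To pass from Gaussian steps to the martingale, we need smooth test functions. For $j=1,2,3$, put
$$|f|_j=\sup_x\sum_{a_1,\dots,a_j}\ \sup_{\|y\|_\infty\le L^{-2}}|\partial_{a_1}\cdots\partial_{a_j}f(x+y)| .$$
Differentiation under the expectation shows that $|P_tf|_j\le|f|_j$. We call a family of bounded $C^3$ functions *admissible* if, with one constant $C$,
$$|f|_1\le CL^{1/2},\qquad|f|_2\le CL^2,\qquad|f|_3\le CL^{7/2}.$$

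**Lemma 4.3.**

*Let $f=\kappa^{-1}\log\sum_ie^{\kappa f_i}$, where $\kappa>0$, the sum is finite, and $|f_i|_j\le c_j$ for all $i$. If $\vartheta=\exp(2\kappa c_1L^{-2})\le2$, then*
$$|f|_1\le\vartheta c_1,\qquad|f|_2\le\vartheta c_2+C\kappa c_1^2,\qquad|f|_3\le\vartheta c_3+C\kappa c_1c_2+C\kappa^2c_1^3 .$$

**Proof:**

Let $\pi_i(x)$ be the probability weights proportional to $e^{\kappa f_i(x)}$. Then
$$\partial_af=\sum_i\pi_i\,\partial_af_i,\qquad\partial_{ab}f=\sum_i\pi_i\,\partial_{ab}f_i+\kappa\operatorname{Cov}_\pi(\partial_af_i,\partial_bf_i).$$
Likewise, $\partial_{abc}f$ is the sum of $\sum_i\pi_i\partial_{abc}f_i$, of $\kappa$ times three covariances between a first and a second derivative, and of $\kappa^2$ times the third mixed central moment of the first derivatives.

For $\|y\|_\infty\le L^{-2}$ we have $\pi_i(x+y)\le\vartheta\pi_i(x)$. Expand the moments, insert this bound and sum over the coordinates. ■

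**Lemma 4.4.**

*For any schedule, uniformly over an admissible family, $\mathbb Ef(Y(s_J))=\gamma(f)+o(1)$ and*
$$\Big|\mathbb E\big[f(Y(s_{k-1}))\,\big|\,\mathcal A_{\nu(s_k)}\big]-P_{t_k(1+\epsilon_k)}f(Y(s_k))\Big|\le o(1)\,(s_{k-1}-s_k)+o(1/L).$$
*The $o$-terms are deterministic and do not depend on $k$.*

**Proof:**

Write $s=s_k$ and $s'=s_{k-1}$. Both are known at time $\nu(s)$. For $v\le s'$, let
$$U(v,x)=\mathbb E_\zeta f\big((x+\sqrt{s'-v}\,\zeta)/\sqrt{s'}\big).$$
Then $U(s,S_{\nu(s)})=P_{t_k(1+\epsilon_k)}f(Y(s))$ and $U(s',S_{\nu(s')})=f(Y(s'))$.

The seminorms of $U(v,\cdot)$, computed with radius $L^{-2}/2$, are at most $C|f|_j$. The heat equation gives $|\partial_vU|\le C|f|_2$. So replacing the first arguments $s$ and $s'$ by $V_{\nu(s)}$ and $V_{\nu(s')}$ costs $O(r^2L^2)=o(1/L)$.

On the $\mathcal A_{i-1}$-measurable event $\{\nu(s)<i\le\nu(s')\}$,
$$U(V_i,S_i)-U(V_{i-1},S_{i-1})=U(V_i,S_{i-1}+w_i\xi_i)-\mathbb E_\zeta U(V_i,S_{i-1}+w_i\zeta).$$
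Expand both terms to second order at $S_{i-1}$ and condition on $\mathcal A_{i-1}$. The linear terms vanish, and the quadratic terms differ by at most $C\omega w_i^2|f|_2$.

We have $r\le L^{-2}/2$ and $\mathbb E(|w_i^3\xi_{ia}\xi_{ib}\xi_{ic}|\mid\mathcal A_{i-1})\le2rw_i^2$. So the first remainder is at most $Crw_i^2|f|_3$.

Since $|w_i|L\le L^{-2}/2$, the Gaussian remainder is at most
$$C|w_i|^3|f|_3\big(1+\mathbb E\|\zeta\|_\infty^3\mathbf 1\{\|\zeta\|_\infty>L\}\big)\le Crw_i^2|f|_3,$$
where we used $\log p=O(L)$.

Now sum over $i$. The sum of the $w_i^2$ is at most $s'-s+2r^2$, and $\omega L^2+rL^{7/2}\to0$. This proves the second assertion.

For the first assertion, take $s'=s_J$ and start from $U(0,0)=\gamma(f)$. ■

**Lemma 4.5.**

*For any schedule, $\sup_b|\mathbb P(g(Y(s_0))\le0)-\gamma(g\le0)|\to0$.*

**Proof:**

Let $f$ be admissible with values in $[0,1]$. Fix $\lambda\ge c_0$ and put $\kappa=L^{1/4}$. Define $\widetilde\Psi_0=f$ and
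$$\widetilde\Psi_k=\kappa^{-1}\log\sum_{\epsilon\in\mathcal E}\exp\big\{\kappa\big(P_{t_k(1+\epsilon)}\widetilde\Psi_{k-1}-\lambda\epsilon^2\big)\big\}.$$
By induction, $\widetilde\Psi_J\le\Psi_J+J\kappa^{-1}\log(L+1)=\Psi_J+o(1)$.

Apply Lemma 4.3 inductively, $J=O(\log L)$ times. The product of the factors $\vartheta$ is $1+o(1)$. The additive terms total $O(JL^{5/4})$ for the second seminorm and $O(JL^{11/4})$ for the third. So the $\widetilde\Psi_k$ form an admissible family.

Lemma 4.4 and the definition of $\widetilde\Psi_k$ now give
$$\mathbb E\widetilde\Psi_{k-1}(Y(s_{k-1}))\le\mathbb E\widetilde\Psi_k(Y(s_k))+\lambda\,\mathbb E\epsilon_k^2+o(1)\,\mathbb E(s_{k-1}-s_k)+o(1/L).$$
Summing over $k$ and using Lemma 4.2, we obtain
$$\mathbb Ef(Y(s_0))\le\gamma(\widetilde\Psi_J)+o(1)\le\gamma(f)+c_0/(2\lambda)+o(1).$$
Let $n\to\infty$ and then $\lambda\to\infty$, and repeat the argument with $1-f$. This gives $\mathbb Ef(Y(s_0))-\gamma(f)\to0$.

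It remains to choose $f$. Fix $\iota>0$, and let
$$\beta=L^{3/2}/\iota,\qquad g_\beta(x)=\beta^{-1}\log\sum_ae^{\beta(x_a-b_a)}.$$
Then $0\le g_\beta-g\le C\iota/\sqrt L$, and Lemma 4.3 gives $|g_\beta|_j\le C\beta^{j-1}$.

Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. By the chain rule, $f=\chi(\sqrt L\,g_\beta/\iota)$ is admissible, uniformly in $b$. It satisfies
$$\mathbf 1\{g\le-C\iota/\sqrt L\}\le f\le\mathbf 1\{g\le\iota/\sqrt L\}.\tag{7}$$
Shift $b$ in both directions, apply (5), and let $\iota\to0$. ■

We can now finish the proof of Theorem 4.1. Put $Y=S_n/\sqrt{V_n}$ and $Y^\pm=Y(s^\pm)$. By Lemma 4.5, $\|Y^\pm\|_\infty=O_{\mathbb P}(\sqrt L)$. By Lemma 4.1, $\nu(s^-)<n\le\nu(s^+)$ with probability tending to one.

Let $a$ be the first coordinate that attains $g(Y^-)$. It is $\mathcal A_{\nu(s^-)}$-measurable. Therefore
$$\sum_i\mathbf 1\{\nu(s^-)<i\le n,\ V_i\le s^-+C\eta/L\}\,w_i\xi_{ia}$$
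is a sum of martingale differences, with second moment $O(\eta/L+r^2)=o(1/L)$. With probability tending to one, it equals $S_{n,a}-S_{\nu(s^-),a}$. Hence
$$Y_a=Y_a^-\sqrt{s^-/V_n}+o_{\mathbb P}(L^{-1/2})=Y^-_a+o_{\mathbb P}(L^{-1/2}).$$

Next let $a$ be the first coordinate that attains $g(Y)$. It is $\mathcal A_n$-measurable. The same argument between times $n$ and $\nu(s^+)$ gives $Y_a=Y_a^++o_{\mathbb P}(L^{-1/2})$. Thus
$$g(Y^-)-o_{\mathbb P}(L^{-1/2})\le g(Y)\le g(Y^+)+o_{\mathbb P}(L^{-1/2}).$$
Lemma 4.5 and (5) yield the first assertion.

For the second assertion, the variables $w_i^2\xi_{ia}\xi_{ib}$ are bounded by $r^2$ and have conditional variances at most $2r^2w_i^2$. Bernstein's inequality for martingales, applied on $\{V_n\le2\}$, and a union bound give
$$\max_{a,b}|\widehat\Sigma_{ab}-\Sigma_{ab}|=O_{\mathbb P}(\omega+r\sqrt L)=o_{\mathbb P}(L^{-2}).$$
Gaussian interpolation gives $|\widehat\gamma(f)-\gamma(f)|\le\frac12|f|_2\max_{a,b}|\widehat\Sigma_{ab}-\Sigma_{ab}|$. We conclude by (7) and (5). ■

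**Corollary 4.1.**

*Let $(a_i)$ be a fixed stationary ergodic real sequence with $0<\|a_1\|_q<\infty$ for some $q\in(2,\infty]$. For each $n$, let $\xi_1,\dots,\xi_n\in\mathbb R^p$ be martingale differences for a filtration in which $(a_i)$ is predictable. Suppose that $\|\xi_i\|_\infty\le C$, and that their conditional covariance is a deterministic correlation matrix $\Sigma$. If $(\log p)^7=o(n^{1-2/q})$, then*
$$\sup_{R\in\mathcal R}\Big|\mathbb P\Big(\frac{\sum_{i\le n}a_i\xi_i}{(\sum_{i\le n}a_i^2)^{1/2}}\in R\Big)-\gamma(R)\Big|\to0 .$$

**Proof:**

If $q<\infty$, replace $a_i$ by $a_i\mathbf 1\{|a_i|\le n^{1/q}\}$. With probability tending to one, this changes no term. Normalize the weights so that their squares have mean $1/n$.

Choose $L\to\infty$ with $L\ge\log p$ and $L^7=o(n^{1-2/q})$. Then (M2) holds with $\omega=0$, and (M3) holds with $r=Cn^{1/q-1/2}$. The mean ergodic theorem gives (M1) with $m=\lceil n/L\rceil$. ■

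### 4.2. Limit law of the maximal deviation

We return to $L=\log(1/h)$ and put
$$u=u_n=\Big(2\log\frac{|\mathcal S|\,\|H''\|_2}{\pi h\,\|H'\|_2}\Big)^{1/2}.$$

**Theorem 4.2.**

*Under (B1)–(B6), for every $y\in\mathbb R$,*
$$\mathbb P\big(u(Q_n-u)\le y\big)\to\exp(-e^{-y}).$$

**Proof:**

We first treat the deviation with known censoring law and known variance,
$$Y_n(t)=(\widehat Nh)^{1/2}\{\widetilde\varphi_n(t|z)-\bar\varphi_n(t|z)\}/\sigma(t).$$
Hypothesis (B6) gives $\sum_{i\le n}\Delta_i^2/(n\mathbb E\Delta_1^2)\to1$ in probability. Since $\Delta_i^2\le C\Delta_i$ and $\mathbb E\Delta_1\le CF_z(h_K)$, both $\widehat N/N$ and $N/\widehat N$ are $O_{\mathbb P}(1)$.

**Lemma 4.6.**

*For every $y$, $\ \mathbb P(\sup_{\mathcal S}|Y_n|\le u+y/u)\to\exp(-e^{-y})$.*

**Proof:**

Take $\mathcal A_i=\sigma(\mathcal G_i,C_1,\dots,C_i)$, $\ w_i=\Delta_i/(n\mathbb E\Delta_1^2)^{1/2}$, and
$$\xi_i(t)=\mathbf 1\{\Delta_i\ne0\}\,\frac{\delta_i\bar G(X_i)^{-1}H'((t-X_i)/h)-h\varphi_h(t|Z_i)}{\sqrt h\,\sigma(t)} .$$
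Then $Y_n(t)=\sum_iw_i\xi_i(t)/\sqrt{V_n}$.

Given $\mathcal A_{i-1}$, the variables $T_i$ and $C_i$ are independent, with density $\varphi(\cdot|Z_i)$ and distribution function $G$. So $\xi_i(t)$ is conditionally centered. On $\{w_i\neq0\}$,
$$\mathbb E[\xi_i(t)\xi_i(t')|\mathcal A_{i-1}]=\frac1{h\sigma(t)\sigma(t')}\int H'\Big(\frac{t-x}h\Big)H'\Big(\frac{t'-x}h\Big)\frac{\varphi(x|Z_i)}{\bar G(x)}\,dx+O(h).$$
By (B2) and (B3), this equals $\varrho((t-t')/h)+O(h^\mu+h_K^\mu)$ uniformly, where
$$\varrho(s)=\|H'\|_2^{-2}\int H'(x)H'(x+s)\,dx .$$
Also $|w_i\xi_i(t)|\le C(Nh)^{-1/2}$.

Restrict $t$ to a grid of mesh $N^{-3/\mu}$, so that $\log p=O(L)$. Then (B5) and (B6) give (M1)–(M3). By Theorem 4.1, the maximum of $|Y_n|$ on the grid is at Kolmogorov distance $o(1)$ from the maximum of $|W(t/h)|$ on the grid. Here $W$ is a centered stationary Gaussian process with covariance $\varrho$.

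Passing from the grid to $\mathcal S$ changes both maxima by $O_{\mathbb P}(1/N)=o_{\mathbb P}(1/u)$. For $Y_n$, this follows from $h\ge1/N$ and
$$|Y_n(t)-Y_n(t')|\le C\widehat N^{1/2}h^{-3/2}|t-t'|^\mu .$$
For $W$, it follows from Dudley's entropy bound and $\mathbb E(W(s)-W(s'))^2\le C|s-s'|^2$.

Finally, $\varrho$ has compact support, and $\varrho(s)=1-\lambda_2s^2/2+o(s^2)$ with $\lambda_2=\|H''\|_2^2/\|H'\|_2^2$. For such a process, if $T\to\infty$ and $T\sqrt{\lambda_2}\,e^{-u^2/2}=\pi$, then
$$\mathbb P\Big(\sup_{[0,T]}|W|\le u+y/u\Big)\to\exp(-e^{-y});$$
see Leadbetter et al. (1983), Chapters 8 and 11. Take $T=|\mathcal S|/h$. ■

**Lemma 4.7.**

*We have $\sup_{t\le t^*}|\bar G_n(t)/\bar G(t)-1|=O_{\mathbb P}(n^{-1/2})$.*

**Proof:**

Condition on all the $T_i$, and let $\Lambda=-\log\bar G$. The process
$$M(t)=\#\{i\le n:X_i\le t,\ \delta_i=0\}-\int_0^t\mathcal Y\,d\Lambda$$
is a martingale with bracket $\int_0^t\mathcal Y\,d\Lambda$. On $\{\mathcal Y(t^*)>0\}$, Duhamel's identity (Gill (1980)) reads
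$$\frac{\bar G_n(t)}{\bar G(t)}-1=-\int_0^t\frac{\bar G_n(x-)}{\bar G(x)\,\mathcal Y(x)}\,dM(x),\qquad t\le t^* .$$

By ergodicity and (B2), $\mathcal Y(t^*)\ge cn$ with probability tending to one. On this event we may insert the predictable factor $\mathbf 1\{\mathcal Y(x)\ge cn\}$ in the integral. The resulting martingale has bracket $O(1/n)$, and Doob's inequality gives the result. ■

By Lemma 4.6 and (B5),
$$\sup_{\mathcal S}|\widetilde\varphi_n-\varphi|=O_{\mathbb P}\big(\sqrt{L/(Nh)}+h^\mu+h_K^\mu\big)=o_{\mathbb P}(1/L).$$
The kernels are nonnegative, so Lemma 4.7 gives $\sup_{\mathcal S}|\widehat\varphi_n-\widetilde\varphi_n|=O_{\mathbb P}(n^{-1/2})$. After multiplication by $(\widehat Nh)^{1/2}$, this is $O_{\mathbb P}(\sqrt h)$.

The same estimates give $\sup_{\mathcal S}|\widehat\sigma/\sigma-1|=o_{\mathbb P}(1/L)$. Hence $Q_n=\sup_{\mathcal S}|Y_n|+o_{\mathbb P}(1/u)$, and the theorem follows from Lemma 4.6. ■

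### 4.3. Application and confidence bands

For $\alpha\in(0,1)$, put
$$y_\alpha=-\log(-\log(1-\alpha)),\qquad \widehat c(t)=\Big(u+\frac{y_\alpha}u\Big)\frac{\widehat\sigma(t)}{(\widehat Nh)^{1/2}} .$$
The half-width $\widehat c$ involves no unknown quantity. The bias is controlled by
$$\mathcal B_n=\sup\big\{|\varphi_h(t|z')-\varphi(t|z)|:\ t\in\mathcal S,\ d(z,z')\le h_K\big\}.$$
Under (B3), $\mathcal B_n=O(h_K^\mu+h^\mu)$. If $H'$ is symmetric and $\varphi(\cdot|z)$ is $C^2$ on $\mathcal S'$, then $\mathcal B_n=O(h_K^\mu+h^2)$.

**Corollary 4.2.**

*Assume (B1)–(B6) and $NhL\,\mathcal B_n^2\to0$. Then*
$$\mathbb P\big(|\widehat\varphi_n(t|z)-\varphi(t|z)|\le\widehat c(t)\ \text{ for all }t\in\mathcal S\big)\to1-\alpha.\tag{8}$$
*The set*
$$\widehat\Theta=\Big\{t\in\mathcal S:\ \widehat\varphi_n(t|z)+\widehat c(t)\ge\sup_{s\in\mathcal S}\big(\widehat\varphi_n(s|z)-\widehat c(s)\big)\Big\}$$
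*contains every maximizer of $\varphi(\cdot|z)$ on $\mathcal S$ with probability at least $1-\alpha-o(1)$. If $\varphi(\theta(z)|z)-\varphi(t|z)\ge c(t-\theta(z))^2$ on $\mathcal S$, its diameter is $O_{\mathbb P}((L/(Nh))^{1/4})$.*

**Proof:**

Replacing $\bar\varphi_n$ by $\varphi$ in (2) changes $Q_n$ by $O_{\mathbb P}(\sqrt{Nh}\,\mathcal B_n)=o_{\mathbb P}(1/u)$. This proves (8). On the event in (8), every maximizer belongs to $\widehat\Theta$.

For $t\in\widehat\Theta$,
$$\varphi(\theta(z)|z)-\varphi(t|z)\le2\sup_{\mathcal S}|\widehat\varphi_n-\varphi|+2\sup_{\mathcal S}\widehat c=O_{\mathbb P}\big(\sqrt{L/(Nh)}\big),$$
which gives the bound on the diameter. ■

## 5. An Example: The Window Is Sharp

Take $E=[0,1]$, $z=0$, $K=\mathbf 1_{[0,1]}$, $h_K=n^{-1/2}$, $h=n^{-1/4}$ and $\mathcal S=[1,2]$. Let $H'$ be any kernel allowed by (B4). Let the responses be uniform on $[0,3]$ and the censoring times uniform on $[4,5]$. There is then no bias and no observation is censored, so any failure is due to dependence.

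**Theorem 5.1.**

*Let $m_n\le n$ be integers with $m_nL/n\to\infty$. In the above setting, there is a single stationary ergodic process, with $Z_1$ uniform on $[0,1]$, that has the following properties.*

*(i) Hypotheses (B1)–(B5) hold, and (3) holds for every sequence $m$ with $m_n\le m\le n$.*

*(ii) Along a subsequence, $u(Q_n-u)\to\infty$ in probability. So the coverage in (8) tends to zero along it, for every $\alpha$.*

By (i) with $m=n$ and the classical martingale central limit theorem, the studentized estimator is still asymptotically standard normal at each fixed $t$.

**Proof:**

The covariate will visit small balls around $z$ in short bursts, and each burst will end as soon as the band fails. We first show that it has enough opportunities to do so.

Here $N=\sqrt n$. Let $Q^{(\nu)}$ denote the statistic (2), with bandwidth $h=n^{-1/4}$, computed from the first $\nu$ terms of an i.i.d. sequence of responses, all with weight one.

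**Lemma 5.1.**

*There is a constant $C$ such that, for each fixed integer $k\ge1$ and each fixed $y\ge0$,*
$$\mathbb P\big(Q^{(\nu)}\le u+y/u\ \text{ for all }\nu\in I\big)\le Ce^y/k+o(1),$$
*uniformly over sets $I\subset[N/2,2N]$ of at least $kN/L$ consecutive integers.*

**Proof:**

Choose $\nu_1<\dots<\nu_k$ in $I$, with gaps at least $N/(2L)$. Take a grid of mesh $h/u$ in $\mathcal S$. For $t$ in the grid, let $Y_l(t)$ be the sum $\sum_{i\le\nu_l}H'((t-T_i)/h)$, standardized to mean zero and variance one. Put $b=u+(y+1)/u$.

The signed studentized deviation at $t$ has the form $x(1+cx/\sqrt{\nu_lh})^{-1/2}$, where $x=(1+O(h))Y_l(t)$. This expression increases in $x>0$. So, for large $n$, $Y_l(t)>b$ implies $Q^{(\nu_l)}>u+y/u$.

We use Proposition 2.1 of Chernozhukov et al. (2017). For $\nu$ independent centered vectors in $\mathbb R^p$ whose coordinates are bounded by $B$ and have average variance one, it bounds the error of Gaussian approximation on rectangles by $C\{B^2\log^7(p\nu)/\nu\}^{1/6}$. Here $B=O(h^{-1/2})$ and $\nu\asymp N$, so the error is $o(1)$. We may therefore take the $Y_l(t)$ to be Gaussian.

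Let $\Xi$ be the number of pairs $(l,t)$ with $Y_l(t)>b$. Writing $\bar\Phi$ for the standard normal tail, we have
$$\mathbb E\Xi\asymp k(u/h)\bar\Phi(b)\asymp ke^{-y}.$$

For $l\le l'$, the correlation $\rho$ between $Y_l(t)$ and $Y_{l'}(t')$ is at most $\sqrt{\nu_l/\nu_{l'}}\,\varrho((t-t')/h)$. If $|t-t'|\ge2h$, it is nonpositive, and so is the covariance of the two indicators.

Otherwise, suppose that $t$ and $t'$ are $i$ grid steps apart. Then $1-\rho\ge c(l'-l+i^2)/u^2$. The probability that both variables exceed $b$ is at most
$$\bar\Phi\big(b\sqrt{2/(1+\rho)}\big)\le\bar\Phi(b)\,e^{-b^2(1-\rho)/4}\le\bar\Phi(b)\,e^{-c(l'-l+i^2)} .$$
Summation gives $\operatorname{Var}\Xi\le C\,\mathbb E\Xi$. By Chebyshev's inequality, $\mathbb P(\Xi=0)\le Ce^y/k$. ■

*Parameters.* Put $q_0=1$ and $D_0=0$. For $k\ge1$, let $n_k$ be a power of 4, and let $L_k$ and $u_k$ be the values of $L$ and $u$ at $n=n_k$. Let $M_k$ be the power of 2 in $(L_k/(2k),L_k/k]$. Put
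$$q_k=n_k^{-1/2},\qquad \Pi_k=n_k/M_k,\qquad D_k=q_k\Pi_k,\qquad y_k=\tfrac12\log k .$$
Choose the $n_k$ successively, so large that:

- $M_k\ge2$, $D_k$ is an integer with $D_k\ge D_{k-1}$, and $q_k\le q_{k-1}/(10k)$;
- the $o(1)$ in Lemma 5.1, for the pair $(k,y_k)$, is at most $1/k$ at $n=n_k$;
- $\Pi_k\le m_n/k$ for all $n\ge n_k/k^2$.

The last requirement can be met because $\Pi_k\le2kn_k/L_k$ and $m_nL/n\to\infty$.

*Construction.* Take three independent objects: i.i.d. responses $(T_i)_{i\in\mathbb Z}$, i.i.d. uniform variables $(U_i)_{i\in\mathbb Z}$ on $[0,1]$, and a Haar-distributed 2-adic integer. The last object determines stationary nested partitions of $\mathbb Z$ into intervals of length $2^j$. At level $k$, call the intervals of length $\Pi_k$ *periods* and those of length $n_k^2$ *cycles*.

We build sets $\mathbb Z=A_0\supset A_1\supset\cdots$. Fix a cycle of level $k$, and number its periods $j=1,2,\dots$. In period $j$, the set $A_k$ consists of the first $e_j-e_{j-1}$ points of $A_{k-1}$, where $e_0=0$. The points of $A_k$ are numbered consecutively through the cycle. The $e_j$ are defined as follows.

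- If $j\le M_k$, or if $j$ is the last period of the cycle, then $e_j=jD_k$.
- Otherwise, $e_j$ is the first integer $e\in((j-1)D_k,jD_k]$ for which the statistic (2) exceeds $u_k+y_k/u_k$. Here the statistic uses $h=n_k^{-1/4}$ and the responses at the points of $A_k$ numbered $e_{j-M_k}+1,\dots,e$. If there is no such $e$, then $e_j=jD_k$.

Since $(j-1)D_k<e_j\le jD_k$, every interval $I\subset\mathbb Z$ satisfies
$$\big|\#(A_k\cap I)-q_k\,\#I\big|\le3D_k.\tag{9}$$
By (9) at level $k-1$, the first $5D_k/q_{k-1}\le\Pi_k/(2k)$ places of a period contain at least $2D_k$ points of $A_{k-1}$. So the construction is well defined, and the points of $A_k$ occur only in these initial places.

For $i\in A_k\setminus A_{k+1}$, set
$$Z_i=q_{k+1}+(q_k-q_{k+1})U_i.$$
The process $(Z_i,T_i)$ is a factor of the product of an ergodic rotation and a Bernoulli shift. It is therefore stationary and ergodic. By (9), $\mathbb P(i\in A_k)=q_k$, so $Z_i$ is almost surely defined and is uniform on $[0,1]$.

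Whether $i\in A_k$ depends only on the partitions and on the responses before time $i$. Hence $T_i$ is independent of $\mathcal G_{i-1}$, and (B1)–(B5) hold.

*Proof of (3).* Let $n_{k-1}<n\le n_k$, and write $h_K=(1-\pi)q_k+\pi q_{k-1}$ with $\pi\in[0,1)$. Given the sets $A_j$, the count $\sum_{i\le m}\Delta_i^2$ has mean
$$(1-\pi)\,\#(A_k\cap[1,m])+\pi\,\#(A_{k-1}\cap[1,m]),$$
and its variance is at most this mean.

By (9), the second term equals $\pi mq_{k-1}(1+O(1/k))$. If $n\ge n_k/k^2$, the first term similarly equals $(1-\pi)mq_k(1+O(1/k))$. If $n<n_k/k^2$, then $q_k\le h_K/k$, and the first term has expectation at most $mh_K/k$. Since $mh_K\to\infty$, (3) follows.

*Proof of (ii).* Take $n=n_k$. Consider the event that time 0 lies in some period $j-M_k$, beyond its first $\Pi_k/(2k)$ places, and that period $j$ belongs to the same cycle and is not its last period. This event depends only on the partitions, and its probability tends to one.

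On this event, time $n_k$ occupies the same place in period $j$. The observations $i\in[1,n_k]$ with $\Delta_i=1$ are then exactly the points of $A_k$ numbered $e_{j-M_k}+1,\dots,e_j$.

Condition on the partitions and on the responses up to time 0. This fixes $e_{j-M_k}$. Since membership in $A_k$ is predictable, the responses at the subsequent points of $A_k$ are i.i.d. and uniform on $[0,3]$.

The rule defining $e_j$ has $D_k\ge kN/L$ consecutive sample sizes at its disposal, all in $[N/2,2N]$. By Lemma 5.1, it finds an exceedance with conditional probability at least $1-Ck^{-1/2}-1/k$. Therefore
$$\mathbb P\big(u_k(Q_{n_k}-u_k)>y_k\big)\to1,$$
and $y_k\to\infty$. ■

## 6. Conclusion

For martingales driven by one stationary scalar weight, and under (M2)–(M3), self-normalization removes the need for a rate in the ergodic theorem, even in exponentially large dimension. What remains is a law of large numbers over windows shorter than the sample by a logarithmic factor. Theorem 5.1 shows that this factor cannot be reduced in general. The conditional small-ball hypothesis of the ergodic functional literature supplies this law, and so supports asymptotically exact simultaneous bands as well as pointwise intervals.

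The results have some limits. The bands are simultaneous in the response at one fixed curve; uniformity over curves would involve many different weights and is not covered. The exponent 7 matches Chernozhukov et al. (2017) for independent data, but we do not claim that it is optimal. The confidence set for the mode may be conservative.
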